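\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FDP}{\textup{FDP}}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Unequally valuable discoveries\\in the closed eBH procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The closed eBH procedure attaches a level to every set of rejections among $K$ hypotheses, and the set may be chosen in the light of the data. When all discoveries count equally, Vovk (2026) finds the best trade-offs between size and level in quadratic time. This note gives each discovery its own value and asks how hard it is to find the most valuable rejection set at level $\alpha$. The problem is NP-hard, but the optimal value can be reached in polynomial time at level $(1+\epsilon)\alpha$ for any fixed $\epsilon>0$, and in nearly quadratic time at level $2\alpha$.

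Our main result is that the difficulty is governed by the level. If only hypotheses with e-values at least $1$ may be rejected, time $(K/\epsilon)^{O(\log(2/\alpha))}$ suffices. With no restrictions on the level or the e-values, time $(K/\epsilon)^{O(\log K)}$ suffices. Under the Exponential Time Hypothesis, both exponents are of optimal order.
\end{abstract}

\section{Introduction}

The closed eBH procedure \cite{Xu} improves on the eBH procedure \cite{WR} and offers the researcher many rejection sets $R$, each with its own level $\alpha_R$. Vovk \cite{Vovk} proposes choosing among them by maximizing a utility $F(|R|,\alpha_R)$, and he does this in time $O(K^2)$ for $K$ hypotheses. His utility only counts the discoveries. But one gene may be a better drug target than another, and one estimated effect may be larger than another. Can we still find the best rejection set if $|R|$ is replaced by the total value of its elements?

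This question is created by closure. The rejection sets that are self-consistent in the sense of \cite{WR} are all contained in the eBH set, which is therefore the best of them for any nonnegative values. The closed procedure has no such greatest set. Sun and Wang \cite[Sect.~3]{SW} point out that the largest of its sets need not be the most useful, and choosing a certified action by its utility is suggested in \cite[Sect.~2.2]{BR} and, for conformal selection, in \cite{ZS}. Objectives other than size have been optimized over self-consistent sets by integer programming and its relaxations \cite{GS,Nair}. For the closed eBH procedure, the optimization algorithms that we know of (\cite[Sect.~10]{Xu}, \cite[Sect.~9.6.1]{RW}, and \cite{Vovk}) deal only with size.

Section~\ref{sec:frontier} states the problem. Section~\ref{sec:greedy} shows that greedy algorithms reach the optimal value if the level is allowed to grow by a constant factor. The main results are in Sections~\ref{sec:algorithm} and~\ref{sec:lower}. The former gives an algorithm whose running time is a polynomial of degree $O(\log(2/\alpha))$ when the hypotheses that may be rejected have e-values at least $1$. The latter shows that, under a standard complexity assumption, this degree is necessary. Section~\ref{sec:conclusion} concludes.

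We write $[n]:=\{1,\dots,n\}$ and $x^+:=\max(x,0)$, and ``increasing'' means nondecreasing. Throughout, $K\ge2$ and $\epsilon\in(0,1]$. Our upper bounds count arithmetic operations and comparisons. On rational inputs, the number of bit operations is larger by a factor polynomial in the length of the input.

\section{The value frontier}
\label{sec:frontier}

We observe e-values $0\le e_1\le\dots\le e_K<\infty$ for $K$ base hypotheses, numbered after sorting. Each is the realized value of a nonnegative random variable whose expectation is at most $1$ if its hypothesis is true. Nothing is assumed about their dependence. For $R\subseteq[K]$ and nonempty $I\subseteq[K]$, put
\[
  e_I:=\frac1{|I|}\sum_{k\in I}e_k,
  \qquad
  \FDP_I(R):=\frac{|R\cap I|}{|R|\vee1},
  \qquad
  \alpha_R:=\max_{I\ne\emptyset}\frac{\FDP_I(R)}{e_I},
\]
where $0/0:=0$ and $c/0:=\infty$ for $c>0$. We call $\alpha_R$ the \emph{level} of $R$. (In \cite{Vovk}, levels above $1$ are replaced by $\infty$; it is convenient for us to keep them.) The closed eBH procedure with target $\alpha$ allows exactly the sets with $\alpha_R\le\alpha$. If $I^*$ is the set of true hypotheses, then
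\begin{equation}\label{eq:validity}
  \E\left(\max_{R\subseteq[K]}\frac{\FDP_{I^*}(R)}{\alpha_R}\right)\le1;
\end{equation}
see \cite[Sect.~8.3]{Xu} or \cite[Sect.~3]{Vovk}.

The researcher names a nonempty set $C\subseteq[K]$ of \emph{candidates}, the hypotheses that she is prepared to reject, and a \emph{value} $v_k\in\R$ for each of them. Because of the maximum in \eqref{eq:validity}, both may depend on the data in any way. Set $v(R):=\sum_{k\in R}v_k$. The \emph{value frontier} is the function
\[
  V(\alpha):=\max\{v(R)\mid R\subseteq C,\ \alpha_R\le\alpha\},
  \qquad\alpha>0.
\]
We assume that $\kappa:=\min_{k\in C}e_k$ is positive, since a set containing a zero e-value has level $\infty$.

\begin{remark}
When $C=[K]$ and all values are $1$, it is enough to consider the sets $\{K-r+1,\dots,K\}$ \cite[Sect.~4]{Vovk}. This fails for general values. For the e-values $(10,11,100)$, the sets $\{1,3\}$, $\{2,3\}$, and $\{1,2,3\}$ have levels $1/20$, $1/21$, and $4/63$. At level $5\%$ we can reject either of the first two hypotheses, but not both.

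The failure can be arbitrarily bad. Let $K=2n$, with one e-value equal to $1$, $n$ equal to $2$, and $n-1$ equal to $K^2$. Give value $0$ to the hypotheses with e-value $2$ and value $1$ to the others. The latter form a set of level $2/K$. The only set of the form $\{K-r+1,\dots,K\}$ that is equally valuable is $[K]$, whose level is at least $1/4$.
\end{remark}

An \emph{$\epsilon$-solution at level $\alpha$} is a set $R\subseteq C$ such that
\[
  v(R)\ge V(\alpha)
  \quad\text{and}\quad
  \alpha_R\le(1+\epsilon)\alpha.
\]
An \emph{exact solution} satisfies this with $0$ in place of $\epsilon$. The approximation loses no value, and it does not affect validity as long as the actual level of $R$ is reported.

The whole frontier can be approximated by a few such solutions. If $e_k$ is the smallest e-value in a nonempty $R$, then $1/(Ke_k)\le\alpha_R\le K/e_k$. Let us find $\epsilon$-solutions at the levels $(1+\epsilon)^i/(Ke_k)$, where $k\in C$ and $0\le i\le\lceil2\log_{1+\epsilon}K\rceil$. For every $R\subseteq C$, one of them, or $\emptyset$, has value at least $v(R)$ and level at most $(1+\epsilon)^2\alpha_R$. This one list serves every utility $F(v(R),\alpha_R)$ that increases with the value and decreases with the level. So from now on we fix $\alpha$.

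It will be useful to rescale the e-values. For $y\in[0,\infty)^K$, let us say that $R$ is \emph{safe for $y$} if
\begin{equation}\label{eq:safe}
  \sum_{k\in I}y_k\ge|I|\,|I\cap R|
  \quad\text{for all $I\subseteq[K]$}.
\end{equation}
A set $R$ of size $r\ge1$ has $\alpha_R\le\alpha$ if and only if it is safe for
\begin{equation}\label{eq:y}
  y_k:=\alpha re_k,\qquad k\in[K].
\end{equation}
Replacing each $y_k$ by $\min(y_k,K^2)$, which we call \emph{truncation}, does not change the family of safe sets. Our algorithms treat each size $r$ separately and return the most valuable of the sets found and $\emptyset$.

Given $y$ and a set $R$ of size $r$, let $q_1\le\dots\le q_r$ be the numbers $y_k$, $k\in R$, and let
\[
  D(x):=\sum_{k=1}^K(x-y_k)^+.
\]
The next lemma is a form of the sorting shortcut used in \cite{VW,Xu,Vovk}. Its advantage for us is that $D$ does not depend on $R$.

\begin{lemma}\label{lem:criterion}
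The set $R$ is safe for $y$ if and only if
\begin{equation}\label{eq:criterion}
  \sum_{l=1}^m(q_l-m)^+\ge D(m)
  \quad\text{for all $m\in[r]$}.
\end{equation}
If $R$ is safe, then $q_1+\dots+q_m\ge m^2$, and hence $q_m\ge m$, for all $m\in[r]$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:safe} is equivalent to requiring $\sum_{k\in I}(y_k-m)\ge0$ whenever $m\in[r]$ and $|I\cap R|\ge m$. For a given $m$, the positive terms of this sum add up to at least the left-hand side of \eqref{eq:criterion}, and the negative terms to at least $-D(m)$. Both bounds are attained when $I$ consists of the $m$ elements of $R$ with the smallest $y_k$ and of all $k$ with $y_k<m$. For the last statement, apply \eqref{eq:safe} to those $m$ elements alone.
\end{proof}

\section{Greedy algorithms}
\label{sec:greedy}

Let us say that a set $R\subseteq C$ of size $r$ \emph{meets} the thresholds $\theta_1\le\dots\le\theta_r$ if $q_m\ge\theta_m$ for all $m$. Equivalently, its elements can be listed as $k_1,\dots,k_r$ with $y_{k_m}\ge\theta_m$. Finding the most valuable such set is a version of the classical problem of scheduling unit jobs with deadlines \cite{Lawler}. It is solved by the \emph{greedy rule}: for $m=r,\dots,1$, pick the most valuable remaining candidate $k$ with $y_k\ge\theta_m$.

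To see this, let $k$ be the first pick and take an optimal list. If $k$ is not in the list, we can substitute it for $k_r$, and if it is, we can swap it with $k_r$. Induction on $r$ finishes the argument. With a heap, the rule takes time $O(K\log K)$. Algorithm~\ref{alg:greedy} applies it with the thresholds $m+D(m)/m$.

\begin{algorithm}[bt]
  \caption{Reaching the value $V(\alpha)$ at level $2\alpha$}
  \label{alg:greedy}
  \begin{algorithmic}[1]
    \Require The e-values, the candidates $C$, their values, and $\alpha>0$.
    \Ensure A set $\hat R\subseteq C$ with $v(\hat R)\ge V(\alpha)$ and $\alpha_{\hat R}\le2\alpha$.
    \State $\hat R:=\emptyset$
    \For{$r=1,\dots,|C|$}
      \State compute $y$ by \eqref{eq:y}, and then $D(1),\dots,D(r)$
      \State $R:=\emptyset$
      \For{$m=r,\dots,1$}
        \State $A:=\{k\in C\setminus R\mid y_k\ge m+D(m)/m\}$
        \If{$A\ne\emptyset$} add a most valuable element of $A$ to $R$
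        \EndIf
      \EndFor
      \If{$|R|=r$ and $v(R)>v(\hat R)$} $\hat R:=R$
      \EndIf
    \EndFor
  \end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:two}
Algorithm~\ref{alg:greedy} finds a $1$-solution in time $O(K^2\log K)$.
\end{proposition}

\begin{proof}
Fix $r$. The function $D(x)/x=\sum_k(1-y_k/x)^+$ is increasing, and so are the thresholds $\theta_m:=m+D(m)/m$. They can be computed in time $O(K)$, since $y$ is sorted. Every safe set meets them, because Lemma~\ref{lem:criterion} gives $m(q_m-m)\ge D(m)$.

It remains to show that a set $R$ that meets them is safe for $2y$. If $|I\cap R|=m\ge1$, then
\[
  \sum_{k\in I}\left(y_k-\frac m2\right)
  \ge\sum_{l=1}^m\theta_l-\frac{m^2}2-D\left(\frac m2\right)
  \ge\sum_{l=1}^m\frac{D(l)}l-D\left(\frac m2\right).
\]
This is nonnegative, since at least $m/2$ of the indices $l$ satisfy $l\ge m/2$, and for each of them $D(l)/l\ge D(m/2)/(m/2)$.
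\end{proof}

To bring the factor $2$ close to $1$, we try many sequences of thresholds. The following lemma shows that both the e-values and their ranks can be rounded.

\begin{lemma}\label{lem:stability}
Let $\gamma>1$, and let $R$ be a safe set for $y$ of size $r$. Let $R'$ be a set of size $r$ whose sorted numbers $q'_1\le\dots\le q'_r$ satisfy $q'_m\ge q_{\lceil m/\gamma\rceil}/\gamma$ for all $m$. Then $R'$ is safe for $\gamma^2y$.
\end{lemma}

\begin{proof}
First we extend \eqref{eq:criterion} to all real $x\in[0,r]$:
\begin{equation}\label{eq:real}
  \int_0^x(q_{\lceil u\rceil}-x)^+\dd u\ge D(x).
\end{equation}
Let $x\in[m-1,m]$, where $m\in[r]$. Since $q_l\ge x$ for $l\ge m$, the difference between the two sides is
\[
  \int_0^xq_{\lceil u\rceil}\dd u-x^2-\sum_{k\notin R}(x-y_k)^+.
\]
This is concave on $[m-1,m]$ and nonnegative at both endpoints, which proves \eqref{eq:real}. Now, for $m\in[r]$ and $x:=m/\gamma$,
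\begin{align*}
  \sum_{l=1}^m(\gamma^2q'_l-m)^+
  &\ge\gamma\int_0^m(q_{\lceil u/\gamma\rceil}-x)^+\dd u
  =\gamma^2\int_0^x(q_{\lceil u\rceil}-x)^+\dd u\\
  &\ge\gamma^2D(x)
  \ge\sum_{k=1}^K(m-\gamma^2y_k)^+.
\end{align*}
This is \eqref{eq:criterion} for $R'$ and $\gamma^2y$.
\end{proof}

\begin{theorem}\label{thm:ptas}
An $\epsilon$-solution can be found in time $K^{O(1/\epsilon)}$.
\end{theorem}

\begin{proof}
Set $\gamma:=1+\epsilon/3$, so that $\gamma^2\le1+\epsilon$. Fix $r$ and truncate \eqref{eq:y}. Divide the ranks $m\in[r]$ into groups according to $\lfloor\log_\gamma m\rfloor$. Consider all increasing sequences of thresholds that are constant on each group and whose terms are powers of $\gamma$ in $[1,K^2]$. There are $O(\epsilon^{-1}\log K)$ groups and powers, and so $K^{O(1/\epsilon)}$ increasing sequences. We run the greedy rule for each sequence and keep its output if that is safe for $\gamma^2y$, which we test by Lemma~\ref{lem:criterion}. All the sets that we keep have level at most $\gamma^2\alpha$.

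Let $R\subseteq C$ be a safe set of size $r$, so that all $q_m\in[1,K^2]$. Let $m'$ be the smallest rank in the group of $m$; then $\lceil m/\gamma\rceil\le m'\le m$. Let $\theta_m$ be the largest power of $\gamma$ not exceeding $q_{m'}$. This is one of our sequences, and $R$ meets it. The corresponding output is therefore at least as valuable as $R$, and it is kept by Lemma~\ref{lem:stability}.
\end{proof}

\begin{remark}
The sets meeting given thresholds, if there are any, are the bases of a transversal matroid. The proof thus covers the closed eBH family at level $\alpha$ by the bases of $K^{O(1/\epsilon)}$ matroids, all of these bases having level at most $(1+\epsilon)\alpha$. This is also useful for non-additive values. A nonnegative increasing submodular function, such as the number of pathways containing a discovery, can be maximized over a matroid to within a factor of $1-1/\mathrm{e}$, in expectation, in randomized polynomial time \cite{CCPV}. Using this in place of the greedy rule, we obtain a set of level at most $(1+\epsilon)\alpha$ with at least that fraction of the optimal value, in expectation.
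\end{remark}

\section{Computing the value frontier}
\label{sec:algorithm}

The running time in Theorem~\ref{thm:ptas} is exponential in $1/\epsilon$. For the knapsack problem, this is avoided by rounding and dynamic programming over partial sums \cite{IK}. In our problem one partial sum is not enough. For a safe set $R$ of size $r$, put
\[
  \pi(m):=|\{l\in[r]\mid q_l<m\}|,\qquad m\in\{0,\dots,r\}.
\]
The function $\pi$ is increasing, $\pi(0)=0$, and $\pi(m)<m$ for $m\ge1$ by Lemma~\ref{lem:criterion}. The $m$th inequality in \eqref{eq:criterion} reads
\begin{equation}\label{eq:lag}
  \sum_{l=\pi(m)+1}^m(q_l-m)\ge D(m).
\end{equation}
It compares the $m$th partial sum with the $\pi(m)$th, which may lie far behind. A scan from left to right would have to remember all the partial sums in between. We will instead scan $R$ in several places at once, roughly at $m,\pi(m),\pi^2(m),\dots$, where $\pi^a$ is the $a$th iterate of $\pi$. The next lemma shows that few places are needed.

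\begin{lemma}\label{lem:depth}
For a safe set of size $r$, $\pi^3(m)\le m/2$ for all $m\in\{0,\dots,r\}$.
\end{lemma}

\begin{proof}
Write $m_a:=\pi^a(m)$. We may assume $m_1\ge1$, so that $m_1>m_2\ge m_3$. We have $q_l<m_a$ for $l\le m_{a+1}$. By Lemma~\ref{lem:criterion},
\[
  m_1^2\le\sum_{l=1}^{m_1}q_l\le m_3m_2+(m_2-m_3)m_1+(m_1-m_2)m_0.
\]
This can be rewritten as $(m_1-m_2)m_1\le(m_1-m_2)(m_0-m_3)$. Hence $m_0\ge m_1+m_3\ge2m_3$.
\end{proof}

\begin{theorem}\label{thm:upper}
Set
\[
  d:=1+3\left\lceil\log_2\min\left(K,\ 1\vee\frac1{\alpha\kappa}\right)\right\rceil.
\]
An $\epsilon$-solution can be found in time $(K/\epsilon)^{O(d)}$. If all $\alpha e_k$ are multiples of $1/Q$ for a given positive integer $Q$, an exact solution can be found in time $(KQ)^{O(d)}$.
\end{theorem}

\begin{proof}
Fix $r$ and define $y$ by \eqref{eq:y}. For the first statement, set $Q:=\lceil1+1/\epsilon\rceil$ and round each $y_k$ up to a multiple of $1/Q$. Safe sets remain safe. Conversely, if $R$ is safe after rounding and $|I\cap R|=m\ge1$, the original numbers satisfy
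\[
  \sum_{k\in I}y_k\ge|I|(m-1/Q)\ge|I|\,m/(1+\epsilon),
\]
and so $\alpha_R\le(1+\epsilon)\alpha$. For the second statement no rounding is needed. In both cases we then truncate $y$. It remains to find a most valuable safe set $R\subseteq C$ of size $r$, if there is one, when $y_1\le\dots\le y_K$ are multiples of $1/Q$ in $[0,K^2]$.

Any such safe set has $q_1\ge1$ and $q_1\ge\min(K^2,\alpha r\kappa)$. By Lemma~\ref{lem:depth},
\[
  \pi^{d-1}(r)\le\max\bigl(r/K,\min(r,\alpha r\kappa)\bigr)\le q_1,
\]
and so $\pi^d(r)=0$.

A \emph{record} is a triple $(m,k,s)$, where $m\in\{0,\dots,r\}$, $k\in\{0,\dots,K\}$, and $s\in[0,K^3]$ is a multiple of $1/Q$. Its \emph{successors} are the records $(m+1,k',s+y_{k'})$ with $k'\in C$ and $k'>k$, and passing to such a successor \emph{earns} $v_{k'}$. A \emph{chain} is a sequence of records $\rho_0,\dots,\rho_r$ that starts at $\rho_0=(0,0,0)$ and passes to a successor at each step. Chains correspond to the sets $R\subseteq C$ of size $r$: the record $\rho_m$ consists of $m$, the $m$th smallest element of $R$, and $q_1+\dots+q_m$. The chain earns $v(R)$.

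We say that $(l,k',s')$ \emph{certifies} $(m,k,s)$ if
\[
  l\le m\quad\text{and}\quad s-s'-m(m-l)\ge D(m).
\]
For two records of one chain, $s-s'-m(m-l)=\sum_{i=l+1}^m(q_i-m)$, which is at most the left-hand side of \eqref{eq:criterion}. Therefore $R$ is safe if each of $\rho_1,\dots,\rho_r$ is certified by some record of its chain. Conversely, if $R$ is safe, $\rho_{\pi(m)}$ certifies $\rho_m$ by \eqref{eq:lag}.

Consider the directed graph whose vertices are all $d$-tuples of records $(z_1,\dots,z_d)$. We think of $z_a$ as the position of the $a$th of $d$ heads, and we add a head $0$ that always stays at $z_0:=(0,0,0)$. An edge moves one head $a\in[d]$ to a successor of its record that is certified by the current record of head $a-1$. The weight of the edge is the amount earned. A path is \emph{complete} if, for some records $z_1,\dots,z_d$ with the first entry of $z_d$ equal to $r$, it leads
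\[
  \text{from}\quad(z_0,z_1,\dots,z_{d-1})\quad\text{to}\quad(z_1,z_2,\dots,z_d).
\]
The graph is acyclic and has $(KQ)^{O(d)}$ vertices. A heaviest complete path can therefore be found in time $(KQ)^{O(d)}$ by trying all $z_1,\dots,z_d$.

In a complete path, each head stops where the next one started. The trajectories of heads $1,\dots,d$ thus join into a single chain. Each of its records after $\rho_0$ is certified by a record of the same chain. So the path yields a safe set whose value is the weight of the path.

It remains to show that every safe $R\subseteq C$ of size $r$ arises in this way. Let $\rho_0,\dots,\rho_r$ be its chain, and let $t_a:=\max\{m\le r\mid\pi^a(m)=0\}$, so that $0=t_0\le t_1\le\dots\le t_d=r$. The function $\pi$ vanishes on $(t_0,t_1]$ and maps $(t_{a-1},t_a]$ into $(t_{a-2},t_{a-1}]$ for $a\ge2$. We will move each head $a\in[d]$ along the chain from $\rho_{t_{a-1}}$ to $\rho_{t_a}$. Let $\rho_{p_a}$ be its current record, with $p_0:=0$, and call the head \emph{unfinished} if $p_a<t_a$. We maintain the condition
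\begin{equation}\label{eq:invariant}
  p_{a-1}\le\pi(p_a+1)\quad\text{for every unfinished head $a$},
\end{equation}
which holds at the start.

The smallest unfinished $a$ has $p_{a-1}=t_{a-1}\ge\pi(p_a+1)$, and so gives equality in \eqref{eq:invariant}. Choose the \emph{largest} unfinished $a$ that gives equality, and increase $p_a$ by $1$. This is an edge of the graph, because $\rho_{\pi(m)}$ certifies $\rho_m$. Condition \eqref{eq:invariant} is preserved for head $a$, since $\pi$ is increasing. It is preserved for head $a+1$, if there is such an unfinished head, since its inequality was strict. The other inequalities do not involve $p_a$. We can therefore continue until all heads are finished, and this gives a complete path.
\end{proof}

Theorem~\ref{thm:upper} always gives time $(K/\epsilon)^{O(\log K)}$. Suppose, further, that the researcher does not wish to reject hypotheses whose e-values are below $1$, so that $\kappa\ge1$. (The other e-values remain arbitrary.) For $\alpha\le1$ the time is then
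\begin{equation}\label{eq:time}
  (K/\epsilon)^{O(\log(2/\alpha))},
\end{equation}
which is polynomial in both $K$ and $1/\epsilon$ at any fixed level. In \cite[Sect.~3]{Vovk}, a floor $\alpha_{\min}$ on the reported levels is introduced to obtain a large-deviation inequality. The same floor has a computational use: when $\kappa\ge1$, the whole value frontier above a fixed floor can be approximated in time polynomial in $K$ and $1/\epsilon$.

\section{Lower bounds}
\label{sec:lower}

We first check that, for general inputs, approximation cannot be avoided.

\begin{proposition}\label{prop:np}
For each fixed rational $\alpha\in(0,1/2]$, computing $V(\alpha)$ from rational inputs written in binary is NP-hard, even when $\kappa\ge1$.
\end{proposition}

\begin{proof}
Given positive integers $a_1,\dots,a_{2n}$ with sum $2A$, it is NP-complete to decide whether some $n$ of them sum to $A$ \cite[Problem SP12]{GJ}. Set $K:=2n+3$ and $\delta:=1/(4AK^2)$. Take one non-candidate with e-value $0$, two \emph{large} candidates with e-value $K^2$ and value $6nA$, and $2n$ \emph{small} candidates with e-values $1+\delta a_i$ and values $3A-a_i$.

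Let $R$ consist of both large candidates and a set $Z$ of $m\ge1$ small ones, and write $a(Z):=\sum_{i\in Z}a_i$. If $I$ consists of $Z$ and the non-candidate, then
\[
  \frac{|R\cap I|}{e_I}=\frac{m(m+1)}{m+\delta a(Z)}\ge m+1-K^{-2}.
\]
Every other $I$ gives at most $m+m/(m+1)$, which is smaller. Indeed, the ratio is at most $1$ if $I$ contains a large candidate, and at most $m$ if $I=Z$. Otherwise, if $I$ contains $p\ge1$ elements of $Z$ and $p'$ other small candidates, it is at most $p+p/(p+p')$, where $p<m$ or $p'\ge1$. Hence
\[
  \alpha_R=\frac{m(m+1)}{(m+2)(m+\delta a(Z))}.
\]

Let $\alpha_0$ be this expression for $m=n$ and $a(Z)=A$, and let $V_0:=15nA-A$. If $m>n$, then $\alpha_R\ge\frac{n+2}{n+3}-K^{-2}\ge\frac{n+1}{n+2}>\alpha_0$. A set of value at least $V_0$ must contain both large candidates and at least $n$ small ones. For $m=n$, the conditions $v(R)\ge V_0$ and $\alpha_R\le\alpha_0$ say that $a(Z)\le A$ and $a(Z)\ge A$, respectively. So $V(\alpha_0)\ge V_0$ if and only if the required $n$ numbers exist. Multiplying all e-values by $\alpha_0/\alpha\ge1$ turns the level $\alpha_0$ into $\alpha$.
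\end{proof}

Proposition~\ref{prop:np} relies on numbers with many digits, and one might expect the difficulty to disappear for numbers of moderate precision, as it does for the knapsack problem. Let us call an instance \emph{tame} if $C=[K]$, the numbers $1/\alpha$ and $v_1,\dots,v_K$ belong to $[K]$, and the e-values lie in $[1,K^2]$ and have a common denominator at most $K^2$. By Theorem~\ref{thm:upper}, tame instances can be solved exactly in time $K^{O(\log(2/\alpha))}$, which is at most $K^{O(\log K)}$.

The Exponential Time Hypothesis (ETH) says that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$. We use two of its standard consequences; see also \cite[Chap.~14]{Cygan}.
\begin{itemize}
\item No algorithm decides in time $2^{o(n)}$ whether a graph with $n$ vertices is 3-colourable \cite{IPZ}.
\item No algorithm decides in time $f(g)N^{o(g)}$, with $f$ computable, whether a graph with $N$ vertices has a clique of size $g$ \cite{CHKX}.
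\end{itemize}

\begin{theorem}\label{thm:lower}
Assume ETH. No algorithm finds $K^{-2}$-solutions of all tame instances in time $K^{o(\log K)}$. Nor does any algorithm find them in time $f(\alpha)K^{o(\log(1/\alpha))}$, where $f$ is computable and the $o$ refers to $\alpha\to0$.
\end{theorem}

In particular, the exponent in \eqref{eq:time} is of optimal order. We prove the theorem by way of an intermediate problem. Set
\[
  \phi_j(\eta):=(2j-\eta)^+-(j-\eta)^+.
\]
This function equals $j$ to the left of the window $[j,2j]$, has slope $-1$ inside it, and vanishes to its right. An instance of the \emph{window problem} consists of
\begin{itemize}
\item integers $J\ge2$, $W\ge1$, and $n\ge n_0\ge1$, and a set $X\subseteq[J]$ containing $J$;
\item \emph{items} $\eta_1,\dots,\eta_n\in[1,J]$ and \emph{targets} $b_j\in[0,Jn]$, $j\in X$, all of them multiples of $1/W$, with $b_J=Jn_0$.
\end{itemize}
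A \emph{solution} is a set $Z\subseteq[n]$ such that
\[
  \Phi_j(Z):=\sum_{i\in Z}\phi_j(\eta_i)=b_j\quad\text{for all $j\in X$}.
\]
Since $\Phi_J(Z)=J|Z|$, the equation for $j=J$ says that $|Z|=n_0$.

\begin{lemma}\label{lem:embedding}
From an instance of the window problem we can construct, in time polynomial in $JWn$, a tame instance with $\alpha=1/(5J)$ and $K=O(J^2Wn^2)$, and a number $V_0$, with the following properties. If the window problem has a solution, then $V(\alpha)\ge V_0$. If it has none, every $R$ with $v(R)\ge V_0$ has $\alpha_R>(1+K^{-2})\alpha$.
\end{lemma}

\begin{proof}
Set $B:=6JWn^2$, $K:=4JB+n$, and $r_0:=4JB+n_0$. Put $b_j:=Jn$ for $j\in[J]\setminus X$, so that $\Phi_j(Z)\le b_j$ for such $j$ and all $Z$. Let $c_0:=0$ and
\[
  c_j:=b_j+\sum_{i=1}^n(j-\eta_i)^++\frac1{2W}\in[0,3Jn],\qquad j\in[J].
\]
The e-values are $e_k:=y_k/(\alpha r_0)$, and there are three kinds of hypotheses (listed without sorting).
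\begin{itemize}
\item For each $i\in[n]$, one \emph{optional} hypothesis has $y_k=B\eta_i$ and value $W\sum_{j\in X}\phi_j(\eta_i)$.
\item For each $j\in[J]$, there are $B$ \emph{block} hypotheses with $y_k=\tau_j:=(2j-1)B+c_j-c_{j-1}$ and value $K$.
\item There are $3JB$ \emph{padding} hypotheses with $y_k=K^2$ and value $K$.
\end{itemize}
We have $B\le\tau_1\le\dots\le\tau_J\le K$, since $\tau_{j+1}-\tau_j\ge2B-6Jn>0$. Moreover, $1\le\alpha r_0\le B$, and $2Wr_0\le K^2$ is a common denominator of the e-values. The values of the optional hypotheses are positive integers with sum at most $nWJ^2<K$. So the instance is tame.

Let $V_0:=4JBK+W\sum_{j\in X}b_j$. A set of value at least $V_0$ contains all block and padding hypotheses. Let $R$ consist of these and of the optional hypotheses indexed by $Z\subseteq[n]$. We examine
\[
  \Delta(I):=\sum_{k\in I}y_k-|I|\,|I\cap R|,
\]
which is nonnegative if $I$ contains a padding hypothesis. Suppose that $I$ consists of $t$ block hypotheses and of the optional hypotheses indexed by $P\subseteq Z$ and $P'\subseteq[n]\setminus Z$. Write $p:=|P|$ and $p':=|P'|$, so that $|I|\,|I\cap R|=(t+p+p')(t+p)$.

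For fixed $P$ and $P'$, $\Delta(I)$ is smallest when we take the $t$ block hypotheses with the smallest $y_k$. It is then concave in $t$ between consecutive multiples of $B$, and so its minimum is attained at some $t=jB$, $j\in\{0,\dots,J\}$. At such a point the block hypotheses contribute $j^2B^2+Bc_j$ to the sum, and
\begin{equation}\label{eq:Delta}
  \Delta(I)=B\left[c_j-\sum_{i\in P}(2j-\eta_i)-\sum_{i\in P'}(j-\eta_i)\right]-p(p+p').
\end{equation}
For $j=0$ this is at least $(B-p)(p+p')\ge0$. For $j\in[J]$, the minimum of the square bracket over $P$ and $P'$ is
\begin{equation}\label{eq:bracket}
  c_j-\sum_{i\in Z}(2j-\eta_i)^+-\sum_{i\notin Z}(j-\eta_i)^+
  =b_j-\Phi_j(Z)+\frac1{2W}.
\end{equation}

If $Z$ solves the window problem, \eqref{eq:Delta} is at least $B/(2W)-n^2>0$ for all $j\in[J]$. Then $R$ is safe for $y$, $|R|=r_0$, and $v(R)=V_0$. Hence $V(\alpha)\ge V_0$.

Now suppose that there is no solution and $v(R)\ge V_0$. For every $I$ that intersects $R$, the definition of the level gives
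\begin{equation}\label{eq:ratio}
  \frac{\alpha}{\alpha_R}\le\frac{|R|}{r_0}\left(1+\frac{\Delta(I)}{|I|\,|I\cap R|}\right).
\end{equation}
It suffices to find $I$ for which the right-hand side is at most $1-K^{-2}$.

Let $|Z|\le n_0$, so that $|R|\le r_0$. Since $\sum_{j\in X}\Phi_j(Z)\ge\sum_{j\in X}b_j$ and $Z$ is not a solution, $\Phi_j(Z)\ge b_j+1/W$ for some $j\in X$. By \eqref{eq:Delta} and \eqref{eq:bracket}, some $I$ has $\Delta(I)\le-B/(2W)\le-1$, and this $I$ will do.

Let $|Z|=n_0+s$ with $s\ge1$. For $j=J$, \eqref{eq:bracket} is at most $-Js+1/2\le-3Js/4$. This gives an $I$ with $\Delta(I)\le-3JBs/4$ and $|I|\,|I\cap R|\le(JB+n)^2\le3(JB)^2/2$. The right-hand side of \eqref{eq:ratio} is then at most
\[
  \left(1+\frac s{4JB}\right)\left(1-\frac s{2JB}\right)\le1-\frac s{4JB}\le1-\frac1K.\qedhere
\]
\end{proof}

In the \emph{grid tiling problem} of Marx \cite{Marx}, we are given nonempty sets $S_{ii'}\subseteq[N]^2$ for $i,i'\in[g]$. The task is to decide whether there are $a_1,\dots,a_g,a'_1,\dots,a'_g\in[N]$ such that $(a_i,a'_{i'})\in S_{ii'}$ for all $i$ and $i'$. The next lemma is proved in Appendix~\ref{app:window}.

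\begin{lemma}\label{lem:window}
From an instance of grid tiling we can construct, in time polynomial in $gN$, $(gN)^2$ instances of the window problem with $J=2^{4g+1}(6g+3)$ and $n,W\le(2gN)^{O(1)}$. At least one of them has a solution if and only if the instance of grid tiling does.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In Lemma~\ref{lem:embedding}, a $K^{-2}$-solution has value at least $V_0$ if and only if the window problem has a solution. By Lemma~\ref{lem:window}, we can therefore decide grid tiling from $K^{-2}$-solutions of $(gN)^2$ tame instances. In these instances $K\le2^{O(g)}N^{O(1)}$, and $\alpha=2^{-\Theta(g)}$ depends only on $g$.

Take a graph with $g^2$ vertices, adding isolated vertices if necessary, and split it into $g$ groups of $g$ vertices. Identify the 3-colourings of a group with $[N]$, where $N:=3^g$. Let $S_{ii'}$ consist of the pairs of colourings of groups $i$ and $i'$ that together form a proper colouring of their union; for $i=i'$ the two must coincide. If some $S_{ii'}$ is empty, the graph is not 3-colourable. Otherwise it is 3-colourable exactly when the grid tiling has a solution. Here $K=2^{O(g)}$, and so time $K^{o(\log K)}$ would decide 3-colourability in time $2^{o(g^2)}$.

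Next take a graph with vertex set $[N]$ and at least one edge. Let $S_{ii}:=\{(a,a)\mid a\in[N]\}$, and let $S_{ii'}$ consist of the ordered pairs of adjacent vertices for $i\ne i'$. This grid tiling has a solution exactly when the graph has a clique of size $g$. Time $f(\alpha)K^{o(\log(1/\alpha))}$ would decide this in time $f'(g)N^{o(g)}$ for a computable $f'$.
\end{proof}

\begin{remark}
Under ETH, deciding whether $V(\alpha)\ge V_0$ for tame instances is an NP-intermediate problem. It is in NP by Lemma~\ref{lem:criterion}, it is not in P by the proof above, and it is not NP-complete because it can be solved in time $K^{O(\log K)}$. Kisfaludi-Bak \cite{KB} found the same complexity for independent sets in disc graphs in the hyperbolic plane. We have borrowed his guiding idea: a geometry in which lengths double from layer to layer has separators of logarithmic size but also contains grids of logarithmic side.
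\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Post hoc validity allows the researcher to value her discoveries in any way she likes, and this note determines what that freedom costs in computation. At any fixed relative accuracy of the level, the cost is polynomial. At high accuracy it depends on the level: for tame instances, and assuming ETH, the optimal exponent of $K$ is of order $\log(1/\alpha)$, and it reaches the order of $\log K$ when the level is unrestricted.

We have not tried to optimize the constants in the exponents of Theorems~\ref{thm:ptas} and~\ref{thm:upper}, and only Algorithm~\ref{alg:greedy} is meant for large studies as it stands. We do not know how far its factor $2$ can be reduced in nearly quadratic time. It would also be interesting to treat the weighted means of e-values studied in \cite{SW}.

\appendix

\section{Hardness of the window problem}
\label{app:window}

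We place the items in a table each of whose rows lies twice as far from the origin as the previous one. A window $[j,2j)$ then covers one row's worth of cells, and the equations carry information from each row to the next.

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $w:=6g+3$. The table has rows $\ell\in\{0,\dots,4g\}$ and columns $c\in\{0,\dots,w-1\}$, and the cell $(\ell,c)$ has \emph{position}
\[
  p(\ell,c):=2^\ell(w+c)<J=2^{4g+1}w.
\]
Positions strictly increase in the lexicographic order, and $2p(\ell,c)=p(\ell+1,c)$. Let $X$ consist of $J$ and all $p(\ell,c)$ with $\ell<4g$ and $c\equiv\ell\pmod2$. The \emph{window} of such a $j=p(\ell,c)$ is the set of cells with positions in $[j,2j)$. It consists of the cells $(\ell,c')$ with $c'\ge c$ and $(\ell+1,c')$ with $c'<c$.

Each row contains $g$ red and $g$ blue tokens. In row $\ell$, red token $i\in[g]$ is in column $2g+2i$, and blue token $i'\in[g]$ is in column $2i'+\ell$. These two tokens share a cell in exactly one row, $\ell=2g+2i-2i'$.

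Every window contains every token exactly once. This is clear for the red tokens, which do not change column. A blue token moves from a column $c'\equiv\ell\pmod2$ in row $\ell$ to column $c'+1$ in row $\ell+1$. For $c\equiv\ell\pmod2$, exactly one of $c'\ge c$ and $c'+1<c$ holds.

A cell is \emph{occupied} if it contains a token. We give each occupied cell one item for each of the following vectors:
\begin{itemize}
\item $(1,a,0,0)$ with $a\in[N]$, if it contains only a red token;
\item $(0,0,1,a')$ with $a'\in[N]$, if it contains only a blue token;
\item $(1,a,1,a')$ with $(a,a')\in S_{ii'}$, if it contains red token $i$ and blue token $i'$.
\end{itemize}
Let $n$ be the number of items and $n_0$ the number of occupied cells. Set $\Gamma:=nN+1$ and $W:=\Gamma^4$, and identify each vector with the integer $\delta$ having those four digits in base $\Gamma$. The sum of the $\delta$ over any set of items involves no carries and is less than $W$. An item with vector $\delta$ in a cell with position $p$ is the number $\eta:=p+\delta/W\in[1,J]$. For $j\in X\setminus\{J\}$,
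\begin{equation}\label{eq:phi}
  \phi_j(\eta)=
  \begin{cases}
    \phi_j(p)-\delta/W&\text{if the cell is in the window of $j$}\\
    \phi_j(p)&\text{otherwise}.
  \end{cases}
\end{equation}

There is one instance for each pair $s,s'\in[gN]$. Let $T<W$ be the integer with digits $(g,s,g,s')$. The targets are $b_J:=Jn_0$ and
\[
  b_j:=\sum_{(\ell,c)\text{ occupied}}\phi_j(p(\ell,c))-\frac TW,
  \qquad j\in X\setminus\{J\}.
\]
They lie in $[0,Jn]$, since each window contains an occupied cell, which contributes at least $1$ to the sum.

Suppose that $a_1,\dots,a_g,a'_1,\dots,a'_g$ solve the grid tiling. Take $s:=\sum_ia_i$ and $s':=\sum_{i'}a'_{i'}$. In each occupied cell choose the item with $a=a_i$ if the cell contains red token $i$ and with $a'=a'_{i'}$ if it contains blue token $i'$. The chosen vectors in each window sum to $T$. By \eqref{eq:phi}, the chosen items solve the window problem.

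Conversely, let $Z$ solve one of the instances, and let $u(\ell,c)$ be the sum of the vectors of its items in the cell $(\ell,c)$. Since all $\phi_j(p)$ are integers, \eqref{eq:phi} shows that the sum of $u$ over each window is congruent to $T$ modulo $W$, and so equals $T$. Comparing the windows of $p(\ell,c)$ and $p(\ell,c+2)$ gives
\begin{equation}\label{eq:conservation}
  u(\ell,c)+u(\ell,c+1)=u(\ell+1,c)+u(\ell+1,c+1)
\end{equation}
whenever $\ell<4g$, $c\le6g$, and $c\equiv\ell\pmod2$. As there are no carries, this is an equality of vectors.

The cells holding a given token in rows $\ell$ and $\ell+1$ both appear in one of the equations \eqref{eq:conservation}, and the other two cells in that equation hold no token of the same colour. Therefore the first two coordinates of $u$ are the same in all cells holding red token $i$; denote them by $(\nu_i,a_i)$. Likewise, the last two coordinates are the same in all cells holding blue token $i'$; denote them by $(\nu'_{i'},a'_{i'})$.

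Both $\nu_i$ and $\nu'_{i'}$ equal the number of items of $Z$ in the cell where the two tokens meet. So all the $\nu_i$ and $\nu'_{i'}$ coincide. The first digit of $T$ gives $\nu_1+\dots+\nu_g=g$, and hence they all equal $1$. The cell where red token $i$ meets blue token $i'$ thus contains exactly one item of $Z$, and its vector is $(1,a_i,1,a'_{i'})$. It follows that $(a_i,a'_{i'})\in S_{ii'}$ for all $i$ and $i'$.
\end{proof}

\end{document}
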